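# When Does Patience Matter? A Dichotomy for Fatigue-Aware Dependent Click Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In the fatigue-aware Dependent Click Model of Cao, Sun, Shen and Ettl, the best order of recommendations does not depend on how readily users leave. We ask which forms of content fatigue have this property. We allow an item's discount to be any positive function of the ordered history, and call such a fatigue law *patience-free* if, whatever the relevances, one order is optimal at every level of patience. We show that this holds exactly when the log-discounts are the marginal values of a gross substitutes valuation. Greedy ranking then maximizes the number of clicks in the sense of stochastic dominance.

The same condition decides tractability. Fix any law on finitely many items and let it act within each content type. If it is patience-free, an efficient learner attains $\mathrm{poly}(N)\sqrt{T\log T}$ regret from clicks alone, without knowing the law. For every other law, finding the best order is NP-hard, and no efficient learner attains such regret unless NP = RP.

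## 1 Introduction

A content feed serves people who leave after two items as well as people who scroll through hundreds. One might expect them to need different rankings. A brief visitor should see the most attractive item at once, while for a patient visitor it may be wise to postpone an item that makes its successors look repetitive.

Cao et al. (2020) observed that this tension is absent from their fatigue-aware Dependent Click Model (DCM). There, an item is discounted according to the number of earlier items of its type, and one greedy sequence is optimal whatever the resuming probabilities. However, songs have both genres and artists, topics have subtopics, and boredom may wear off. We therefore ask: *for which forms of fatigue can a platform ignore patience, and what happens for the others?*

We make three contributions. Firstly, we characterize the patience-free laws among all history-dependent discounts. Secondly, we prove a complexity dichotomy. For each fixed pattern of fatigue within a type, either greedy ranking is optimal or planning is NP-hard, and patience-freeness is the dividing line. Thirdly, we extend the dichotomy to online learning.

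Section 2 discusses earlier work, and Section 3 gives the model and the characterization. Sections 4 and 5 treat planning and learning. Section 6 works through an example.

## 2 Related Literature

The DCM is due to Guo, Liu and Wang (2009). The closest work to ours is Cao et al. (2020), who add content fatigue and exits after skips. They treat one partition into types and maximize expected clicks. When the discount is unknown, their regret bound grows as $T^{2/3}$.

Ranking with interactions between items is known to be hard when the interaction graph is part of the input (Balakrishnan and Kambhampati 2011). Kleinberg, Ryu and Tardos (2022) show that greedy ranking is a 1/2-approximation for ordered-submodular objectives, which accommodate varying patience. Our hardness result classifies every fixed interaction pattern, and it applies even when items interact only in disjoint pairs.

Gross substitutes valuations were introduced by Kelso and Crawford (1982); see Murota (2016) for a survey. Their connection with greedy maximization over sets is classical (Dress and Terhalle 1995), and the quadratic ones correspond to tree metrics (Hirai and Murota 2004). The invariance of greedy values under tie-breaking, which drives our necessity proof, is familiar from the $p$-orderings of Bhargava (1997). We pass from sets to clicks through an inequality of Pledger and Proschan (1971).

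Our reduction uses the decomposition of Sidney (1975) and a variant of the discrete tomography problem of Gardner, Gritzmann and Prangenberg (1999). Our learner combines position-by-position learning (Radlinski, Kleinberg and Joachims 2008) with successive elimination (Even-Dar, Mannor and Mansour 2006). Oki and Sakaue (2024) used the robustness of greedy to local errors to obtain $T^{2/3}$ regret for gross substitutes rewards. Lemma 5.1 is an analogue of that robustness for click sequences.

## 3 Problem Formulation

### 3.1 Setting

There are $N$ items with relevances $\mathbf u\in[0,1]^N$. A *history* $\sigma$ is a possibly empty sequence of distinct items. A *fatigue law* assigns a discount $\phi_i(\sigma)\in(0,1]$ to each history $\sigma$ and item $i\notin\sigma$. We make no further assumption on it. Cao et al. take $\phi_i(\sigma)=f(h)$, where $h$ counts the items of $i$'s type in $\sigma$.

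The *profile* of a sequence $\mathbf S$ lists the attractiveness of its successive items:
$$z_l(\mathbf S)=u_{S_l}\,\phi_{S_l}(S_1,\dots,S_{l-1}).$$
A user who reaches position $l$ clicks with probability $z_l$. She continues with probability $g$ after a click and $q$ after a skip. We call $(g,q)\in[0,1]^2$ her *patience*. The expected number of clicks is
$$R(\mathbf S)=\sum_l z_l\prod_{k<l}\bigl(gz_k+q(1-z_k)\bigr).$$
Appending items cannot reduce $R$, so we take sequences to be permutations.

### 3.2 Platform's optimization problem

The platform seeks $R^*=\max_{\mathbf S}R(\mathbf S)$. The law is *patience-free* if, for every $\mathbf u$, some sequence is optimal for all $(g,q)$.

> **Algorithm 1 (Greedy).** Start with the empty history $\sigma$. Repeatedly append a remaining item that maximizes $u_i\phi_i(\sigma)$, breaking ties arbitrarily.

Let $w_\sigma(i|j)=\phi_i(\sigma j)/\phi_i(\sigma)$ be the effect on $i$ of showing $j$ next. Consider the following conditions, each imposed whenever the items involved are distinct.

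- **(F1) Reciprocity:** $w_\sigma(i|j)=w_\sigma(j|i)$.
- **(F2) No memory of order:** $\phi_k(\sigma ij\tau)=\phi_k(\sigma ji\tau)$.
- **(F3) No recovery:** $w_\sigma(i|j)\le1$.
- **(F4) Transitivity:** $w_\sigma(j|k)\le\max\{w_\sigma(i|j),w_\sigma(i|k)\}$.

Conditions (F1) and (F2) say that $\log\phi_i(\sigma)=v(\sigma\cup\{i\})-v(\sigma)$ for a set function $v$. Conditions (F3) and (F4) are then the local characterization of gross substitutes for $v$ (Murota 2016, Theorems 3.3 and 3.7). Our proofs use only the four conditions.

**Theorem 3.1.** *The following are equivalent for any fatigue law.*

1. *The law is patience-free.*
2. *For every $\mathbf u$, some sequence is optimal for all $g=q\in(0,1)$.*
3. *Conditions (F1)–(F4) hold.*
4. *For all $\mathbf u,g,q$ and $m$, every greedy sequence maximizes the probability of receiving at least $m$ clicks.*

Where we give only an outline, the full proof appears in the Supplementary Material.

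**Proof outline:** Statement 2 forces all greedy sequences to have the same profile. Ties between two or three items then give (F1), (F2) and (F4), and very patient users give (F3). Conversely, the conditions make every greedy prefix maximize the product of its attractiveness values. Majorization turns this into stochastic dominance. □

The proof does not use the exchange of neighbors employed by Cao et al., which is insufficient even in their model. Show three items of relevance $0.5,0.4,0.6$ in that order, with only the first and last sharing a type and $f(1)=0.1$. The sequence is not greedy, yet neighbors have different types and decreasing attractiveness. The next lemma recovers their theorem.

**Lemma 3.2.** *Partition the items into types. Give type $k$ a patience-free law $\phi^k$ and a nonincreasing function $f_k$ with values in $(0,1]$. Discount item $i$ of type $k$ by $f_k(|\sigma_k|)\phi^k_i(\sigma_k)$, where $\sigma_k$ is the part of the history in type $k$. The resulting law is patience-free.*

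**Proof.** Across types, $w=1$. Within a type, all ratios $w$ at a given history are multiplied by the same factor, which is at most 1. This gives (F1) and (F3), and (F4) for three items of one type. For any other triple, the right side of (F4) is 1. Swapping two neighbors in $\sigma$ either fixes $\sigma_k$ or swaps two neighbors in it, which gives (F2). ∎

**Corollary 3.3.**

1. *For similarities $s_{ij}\in[0,1)$, the law $\phi_i(\sigma)=\prod_{j\in\sigma}(1-s_{ij})$ is patience-free if and only if $s$ is symmetric and $s_{jk}\ge\min\{s_{ij},s_{ik}\}$. That is, similarity must come from a hierarchical clustering.*
2. *Suppose the discount is a product of two strictly decreasing functions, one of the genre count and one of the artist count. It is patience-free if and only if every genre and every artist, viewed as sets of items, are disjoint or nested.*
3. *Discounting an item by a fixed factor whenever its feature vector lies in the span of the earlier ones is patience-free.*

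**Proof.** In part 1, $w_\sigma(i|j)=1-s_{ij}$. In part 2, nested categories are handled by applying Lemma 3.2 repeatedly. If a genre and an artist cross, take $i$ in both, $j$ only in the genre and $k$ only in the artist. Then $w(j|k)=1$ violates (F4). In part 3, $w_\sigma(i|j)$ equals the fixed factor if the two vectors are nonzero and parallel modulo the span of $\sigma$, and equals 1 otherwise. This relation is symmetric and transitive. ∎

## 4 Planning with a Known Fatigue Law

Theorem 3.1 leaves open whether other laws could be handled by an algorithm that takes patience into account. To settle this, fix a law $\phi$ on $n$ items with rational values. An instance of $\mathrm{PLAN}(\phi)$ has $K$ types, each containing a copy of these items, so $N=nK$. Item $i$ of type $k$ has attractiveness
$$u_{k,i}\,f_k(|\sigma_k|)\,\phi_i(\sigma_k).$$
The input consists of rational $\mathbf u,g,q$ and positive nonincreasing $f_k$ with $f_k(0)=1$. Taking $\phi\equiv1$ and a common $f$ gives the model of Cao et al.

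**Theorem 4.1.** *If $\phi$ is patience-free, Algorithm 1 solves $\mathrm{PLAN}(\phi)$. Otherwise it is NP-hard to find a sequence with reward at least $R^*-N^{-17}$, even when $g=q$.*

**Proof outline:** The first claim follows from Lemma 3.2 and Theorem 3.1. For the second, any violation of (F1)–(F4) yields a two-parameter family of types in which two internal orders tie. We place one such type at each point of a planar configuration. When $g=q$ is close to 1, interleaving the types incurs a quadratic cost. After suitable perturbations, this cost measures how far the types using the second order are from having prescribed projections in at least three directions. Matching such projections is NP-hard. □

For example, suppose each type consists of a film and its trailer, and that showing the film discounts the trailer slightly more than the reverse. Then (F1) fails, so planning is NP-hard, however small the fixed asymmetry.

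## 5 Learning with an Unknown Fatigue Law

Users $t=1,\dots,T$ now arrive independently, with fixed parameters. The platform offers $\mathbf S^t$ and observes which items are clicked. It knows only $N$ and $T$, and does not see where users exit. Define
$$Regret(T)=E\sum_{t=1}^T\bigl(R^*-R(\mathbf S^t)\bigr),\qquad H=1+g+\dots+g^{N-1}.$$

### 5.1 Algorithm FA-Complete

Testing an item accurately at an early position takes many users, and meanwhile the later positions must be filled well. We fill them by solving the remaining problem recursively at a coarser accuracy.

Let $L=\log(3NT)$ and $\varepsilon=N^2\sqrt{L/T}$. Let $\bar r$ be the least nonnegative integer with $(4N^2)^{\bar r}\varepsilon\ge1$. Put $\varepsilon_r=(4N^2)^{\bar r-r}\varepsilon$ and $m_r=\lceil L/\varepsilon_r^2\rceil$.

> **Algorithm 2 (FA-Complete).** The procedure Complete$(\sigma,r)$ repeats the following steps until $\sigma$ contains every item, and then returns $\sigma$.
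>
> 1. Let $J$ be the set of items outside $\sigma$.
> 2. For $s=1,\dots,r$:
>    - For each $j\in J$, call Complete$(\sigma j,s-1)$ and offer its output to $m_s$ new users. Let $\hat\pi_j$ be the fraction of them who click $j$.
>    - Keep in $J$ only the items with $\hat\pi_j\ge\max_{i\in J}\hat\pi_i-2\varepsilon_s$.
> 3. Append any item of $J$ to $\sigma$.
>
> The platform calls Complete$(\emptyset,\bar r)$ and offers its output to all remaining users. It stops whenever $T$ users have been served.

### 5.2 Regret analysis for Algorithm FA-Complete

Let $V(\sigma)$ be the largest reward of a sequence beginning with $\sigma$. Let $\pi(\sigma,j)$ be the unconditional probability of a click on $j$ when it directly follows $\sigma$. Define the gap $\Delta(\sigma,j)=\max_i\pi(\sigma,i)-\pi(\sigma,j)$.

**Lemma 5.1.** *For a patience-free law, $V(\sigma)-V(\sigma j)\le H\Delta(\sigma,j)$.*

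**Proof.** The reward is affine in each $z_l$. Its slope is the probability of reaching $l$ times $1+(g-q)R'$, where $R'$ is the expected number of further clicks from a user who reaches $l+1$. Obtaining $m$ clicks has probability at most $g^{m-1}$, so $R'\le1+g+\dots+g^{N-2}$. Hence the slope lies in $[0,H]$.

After $\sigma$, the remaining problem has relevances $x_i=u_i\phi_i(\sigma)$ and law $\tau\mapsto\phi_i(\sigma\tau)/\phi_i(\sigma)$, which satisfies (F1)–(F4). Raise $x_j$ to $\max_i x_i$. By Theorem 3.1, some optimal continuation now starts with $j$. The change has increased each continuation's reward by an amount between 0 and $H(\max_i x_i-x_j)$. Multiplying by the probability of continuing past $\sigma$ proves the claim. ∎

**Theorem 5.2.** *For every patience-free law, FA-Complete runs in time polynomial in $N$ and $T$, and*
$$Regret(T)\le100HN^3\sqrt{T\log(3NT)}+1.$$

**Proof outline:** A call makes at most $N^2$ calls at each coarser level. One level of coarsening divides the regret bound by $4N^2$, so the costs form a geometric series. □

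Compared with the $H^2\sqrt{N\log T}\,T^{2/3}$ bound of Cao et al., this is better in $T$ and worse in $N$. It needs neither the types nor a parametric form of the law. We do not claim that the dependence on $N$ is optimal.

**Corollary 5.3.** *Suppose the rational law $\phi$ is not patience-free. Unless NP = RP, there is no constant $c\ge1$ and polynomial-time learner with regret at most $N^cT^{1-1/c}$ on all instances of $\mathrm{PLAN}(\phi)$, even if the learner is given all parameters.*

**Proof.** Simulate the learner for $\lceil(4N^{c+17})^c\rceil$ users and evaluate every offered sequence exactly. By Markov's inequality, the best is within $N^{-17}$ of optimal with probability at least $3/4$. This decides the instances constructed for Theorem 4.1 with one-sided error. ∎

## 6 Numerical Example

Take three songs with relevances $(0.5,0.5,0.6)$. Songs 1 and 3 share a genre, songs 2 and 3 share an artist, and each repetition halves attractiveness. For $g=q$, the rewards are as follows, up to exchanging songs 1 and 2.

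| Order | Reward |
|---|---|
| 3, 1, 2 (greedy) | $0.6+0.25q+0.25q^2$ |
| 1, 3, 2 | $0.5+0.3q+0.25q^2$ |
| 1, 2, 3 | $0.5+0.5q+0.15q^2$ |

The second order is always worse than the first. The third exceeds the first by $0.1(q-\tfrac12)(2-q)$. Thus the most relevant song belongs first when $q<1/2$ and last when $q>1/2$.

## 7 Conclusion

A platform can ignore patience exactly when fatigue is reciprocal, forgets order, never wears off and is transitive. For a fixed pattern acting within content types, these conditions also separate efficient planning and learning from NP-hardness.

Several questions remain. Our hard instances use type-specific discounts and patience close to 1, and they do not exclude a polynomial-time approximation scheme. We have not determined the minimax regret over all patience-free laws. Fatigue that depends on earlier clicks lies outside our model.

## Supplementary Material

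### Proof of Theorem 3.1

The implications 4 ⇒ 1 ⇒ 2 are immediate.

**2 ⇒ 3.** When $g=q$, the reward is $\sum_lq^{l-1}z_l$. It is linear in $\mathbf u$, so by scaling we may allow any $\mathbf u\in(0,\infty)^N$. Let $Z(\mathbf u)$ be the profile of a sequence that is optimal for all $q$. Then
$$\sum_lq^{l-1}Z_l(\mathbf u)=\max_{\mathbf S}R(\mathbf S)\qquad(0<q<1).$$
Interpolation at $N$ values of $q$ shows that $Z(\mathbf u)$ is unique and continuous in $\mathbf u$. Letting $q\to0$ shows that it is the lexicographically largest profile, so the sequence attaining it is greedy.

Let $\mathbf S$ be any greedy sequence. Multiplying each $u_{S_l}$ by $(1-\epsilon)^l$ makes it the only greedy sequence. Letting $\epsilon\to0$, we conclude that *every* greedy sequence has profile $Z(\mathbf u)$.

Fix $\sigma,i,j$. Give the items of $\sigma$ large, rapidly decreasing relevances, so that greedy begins with $\sigma$. Give $i$ and $j$ attractiveness 1 after $\sigma$. Give the other items tiny, rapidly decreasing relevances, so that they follow in any prescribed order. The sequences beginning $\sigma ij$ and $\sigma ji$ are both greedy. Comparing their entries at position $|\sigma|+2$ gives (F1), and comparing later entries gives (F2).

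Next give three items $i,j,k$ attractiveness 1 after $\sigma$. Choosing $i$ or $j$ first and comparing the next entry gives
$$\max\{w_\sigma(i|j),w_\sigma(i|k)\}=\max\{w_\sigma(i|j),w_\sigma(j|k)\},$$
which implies (F4).

Finally, use two items with attractiveness 1 and $1/2$. Swapping them in the greedy sequence lowers the reward by $q^{|\sigma|}(1-qw_\sigma(i|j))/2$. This must be nonnegative for all $q<1$, which gives (F3).

**3 ⇒ 4.** Assume first that $\mathbf u>0$, and let $\mathbf G$ be greedy. By (F2) and (F3), each discount depends only on the set shown and is nonincreasing in that set. Let $\Psi(P)$ be the product of the attractiveness values when the items of $P$ are shown first. By (F1) and (F2), it does not depend on their order.

We claim that $\{G_1,\dots,G_r\}$ maximizes $\Psi$ among sets of size $r$. Choose a maximizer $Q$ containing the longest possible prefix $P$ of $\mathbf G$. Suppose $|P|<r$, and let $i\notin Q$ be the next greedy item. After $P$, item $i$ is at least as attractive as every item of $Q\setminus P$.

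While $|Q\setminus P|\ge2$, add to $P$ an item $k\in Q\setminus P$ maximizing $w_P(i|k)$. By (F4), $w_P(j|k)\le w_P(i|k)$ for every other $j\in Q\setminus P$, so $i$ remains at least as attractive as those items. We end with $Q=P\cup\{j\}$ and $\Psi(P\cup\{i\})\ge\Psi(Q)$. This is a maximizer containing a longer prefix, a contradiction.

Consequently, for every sequence $\mathbf S$ and set of positions $I$,
$$\prod_{l\in I}z_l(\mathbf S)\le\Psi(\{S_l:l\in I\})\le\prod_{l\le|I|}z_l(\mathbf G).$$
Thus, for each $r$, the vector $(\log z_l(\mathbf S))_{l\le r}$ is weakly submajorized by $(\log z_l(\mathbf G))_{l\le r}$.

Consider independent trials with success probabilities $z_1,\dots,z_N$. Let $T_m$ be the index of the $m$th success, or $\infty$ if there is none. The probability $P(T_m\le r)$ is symmetric and nondecreasing in $z_1,\dots,z_r$. As a function of two coordinates, it has the form
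$$c_0+c_1(z_1+z_2-z_1z_2)+c_2z_1z_2,\qquad c_1,c_2\ge0.$$
It does not decrease when they are moved apart with their product fixed. Hence it is Schur-convex in $\log z$, as observed by Pledger and Proschan.

Nondecreasing Schur-convex functions preserve weak submajorization (Marshall, Olkin and Arnold 2011, 3.A.8). Therefore $\mathbf G$ maximizes $P(T_m\le r)$ for every $r$. Finally,
$$P(\text{at least }m\text{ clicks})=g^{m-1}E\bigl[q^{T_m-m};\,T_m\le N\bigr],$$
with $0^0=1$. This is the expectation of a nonincreasing function of $T_m$, so $\mathbf G$ maximizes it.

If some relevances vanish, replace them by a small $\epsilon>0$. The part of $\mathbf G$ with positive relevance remains a greedy prefix, and we let $\epsilon\to0$. ∎

### Proof of Theorem 4.1

Assume that $\phi$ is not patience-free. Constants below depend only on $\phi$, and inner products are taken in $L^2(0,\infty)$.

The *total* of a profile is $\sum_lz_l$, and its *delay* is $\sum_l(l-1)z_l$. Let $\bar z$ be the increments of the least concave majorant of its partial sums. Thus $\bar z$ is nonincreasing, and $\bar z=z$ when $z$ is nonincreasing. The *counting function* of the profile is $\nu(t)=\#\{l:\bar z_l>t\}$.

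The first lemma is a form of Sidney's decomposition.

**Lemma A.1.** *Fix an internal order for each type $b$, with profile $z^b$ and counting function $\nu_b$. The least delay of an interleaving is*
$$\sum_b\mathrm{delay}(z^b)+\sum_{b<b'}\langle\nu_b,\nu_{b'}\rangle.$$

**Proof.** Delay charges each pair of items the attractiveness of the later one. Pairs within a type give the first sum. The others contribute $\sum_{b,l}m^b_lz^b_l$, where $m^b_l$ counts items of other types before the $l$th item of type $b$.

The numbers $m^b_l$ are nondecreasing in $l$, and each tail sum of $z^b$ is at least that of $\bar z^b$. Therefore
$$\sum_{b,l}m^b_lz^b_l\ge\sum_{b,l}m^b_l\bar z^b_l\ge\sum_{b<b'}\sum_{l,l'}\min\{\bar z^b_l,\bar z^{b'}_{l'}\}=\sum_{b<b'}\langle\nu_b,\nu_{b'}\rangle.$$
For equality, cut each type into maximal runs of equal $\bar z$. On each run, $z$ and $\bar z$ have the same sum. Show the runs, unbroken, in decreasing order of $\bar z$. ∎

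**Lemma A.2.** *Fix nonzero rational linear forms $\ell_1,\dots,\ell_r$ on $\mathbb R^2$, at least three of them pairwise nonproportional. The following problem is NP-hard. Given a list $\mathcal G$ of points of $\mathbb Z^2$, written in unary with repetitions allowed, and submultisets $Y_a\subseteq\ell_a(\mathcal G)$, decide whether some sublist $F$ satisfies $\ell_a(F)=Y_a$ as multisets for all $a$.*

**Proof.** Proportional forms can be given equivalent constraints, so assume that no two are proportional. For $r=3$, rescale the forms so that $\ell_3=\ell_1+\ell_2$ and $(\ell_1,\ell_2)$ takes every value in $\mathbb Z^2$ at lattice points.

Numerical Matching with Target Sums asks whether integers $x_1,\dots,x_m$ can be paired with $y_1,\dots,y_m$ to give a prescribed multiset of sums. It is strongly NP-complete (Garey and Johnson 1979, problem SP17). For every pair $(i,j)$, list the point with $(\ell_1,\ell_2)=(x_i,y_j)$. Let $Y_1,Y_2,Y_3$ be the three given multisets. If $Y_3\not\subseteq\ell_3(\mathcal G)$, the answer is no. Otherwise the two problems are equivalent.

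To add a form $\ell_{r+1}$, choose a lattice vector $h$ in its kernel, long enough that $\ell_a(\mathcal G)$ and $\ell_a(\mathcal G+h)$ are disjoint for $a\le r$. Use the list $\mathcal G\uplus(\mathcal G+h)$ and the targets
$$Y_a'=Y_a\uplus\bigl((\ell_a(\mathcal G)\setminus Y_a)+\ell_a(h)\bigr),\qquad Y'_{r+1}=\ell_{r+1}(\mathcal G).$$
A solution $F$ extends to $F\uplus((\mathcal G\setminus F)+h)$, and any new solution restricts to an old one. Since the number of forms is fixed, sizes remain polynomial. ∎

**Lemma A.3.** *There are two orders $A,B$ and a family of single types, whose relevances and discounts are rational functions over $\mathbb Q$ of $(p,\lambda)$ near $0\in\mathbb R^2\times\mathbb R$, with these properties.*

1. *For some $\gamma>0$, every order has the profile of $A$, the profile of $B$, or a total at least $\gamma$ below that of $A$.*
2. *$\mathrm{total}(B)-\mathrm{total}(A)=\lambda$.*
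3. *At $\lambda=0$, the counting functions satisfy*
$$D_p(t):=\nu^B_p(t)-\nu^A_p(t)=\sum_as_a\mathbf 1[t<t_a(p)].$$
*Here the $s_a$ are nonzero integers, and the $t_a$ are rational functions with distinct positive values at 0. Their differentials $\ell_a$ at 0 are nonzero, and at least three are pairwise nonproportional.*

**Proof.** Consider the first of (F1)–(F4) that fails. A violation involves a history $\sigma$ and *active* items: $i,j$ for the first three conditions, and $i,j,k$ for (F4). We begin by isolating these items.

List $\sigma$, then the active items, then $\tau k$ in the case of (F2), and finally the unused items. Put the active items in one tier and each other item in its own tier. Number the tiers from 1, and give each position the tier of its listed item.

Unused items get relevance 0. An active item $i$ in tier $e$ gets $\epsilon^ex_i/\phi_i(\sigma)$, with $x_i>0$. Any other item in tier $e$ gets $\epsilon^e$. Set $f=\epsilon^{e-1}$ at positions of tier $e$, except that the second and third active positions get extra factors $\theta$ and $\theta^2$. Here $0<\theta<1$. At the base point $(p,\lambda)=0$ we require $\theta W\le1$, where $W$ is the maximum of 1 and all ratios $w$. All base values are rational. We choose $\epsilon$ small after $\theta$, and choose the neighborhood last.

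Suppose the tiers before $e$ are filled by their own items. A used item of tier $e$ in a position of tier $e$ contributes $\Theta(\epsilon^{2e-1})$ to the total. Every other remaining pairing of item and position contributes $O(\epsilon^{2e})$. Hence every order of maximum total begins with $\sigma$. From now on, measure attractiveness and $\lambda$ in units of $\epsilon^{2e-1}$, where $e$ is the active tier.

A maximizer fills the active positions with active items. With two active items, any other filling contributes at most $\max\{x_i,x_j\}+O(\epsilon)$, since $\theta W\le1$. Showing both gives strictly more. With three active items, (F1)–(F3) hold, so we gain by removing the inactive items from these positions, advancing the active ones and appending those missing. In the case of (F2), the tier argument then forces the continuation $\tau k$.

It remains to compare the orders of the active items. By continuity, property 1 need only be checked at the base point. In each case, $p$ is the displacement of two free parameters from their base values. In the first three cases, $A$ shows $ij$, $B$ shows $ji$, and we write $x=x_i$, $y=x_j$. Property 1 then follows from the tie at $\lambda=0$.

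*Case 1: (F1) fails.* Let $\alpha=w_\sigma(i|j)\ne\beta=w_\sigma(j|i)$. The active profiles are $(x,\theta\beta y)$ and $(y,\theta\alpha x)$. Put
$$X=1-\theta\beta,\quad Y=1-\theta\alpha,\quad x=vX,\quad y=vY+\lambda/X.$$
The difference of totals is $yX-xY=\lambda$. The free parameters are $v$ near 1 and $\theta$ near a small positive value. Both profiles are nonincreasing, and the jump points are
$$vX,\quad vY,\quad v\theta\beta Y,\quad v\theta\alpha X.$$
They are distinct for small $\theta$. Their logarithmic derivatives in $v$ all equal 1 at the base point. Those in $\theta$ are $-\beta/X$, $-\alpha/Y$, $1/\theta-\alpha/Y$ and $1/\theta-\beta/X$, which are also distinct. This gives property 3.

*Case 2: (F2) is the first to fail.* Choose a violation with $\tau$ as short as possible. The items of $\tau$ then have equal attractiveness under $A$ and $B$. Set $\theta=1/(2W)$ and $\omega=\theta w_\sigma(i|j)\le1/2$. The entries that differ are
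$$(x,\omega y,\zeta)\quad\text{and}\quad(y,\omega x,\kappa\zeta),$$
where $\kappa\ne1$ is fixed and $\zeta=\Theta(\epsilon^2)$ is proportional to $u_k$. Take $x$ near 1 and $\zeta$ as free parameters, and set
$$y=x+\frac{\lambda-(\kappa-1)\zeta}{1-\omega}.$$
This gives property 2. Both profiles are nonincreasing, and the six jump points are distinct for small $\epsilon$. The differentials of $x,y,\zeta$ are pairwise nonproportional.

*Case 3: (F3) is the first to fail.* Choose $w_\sigma(i|j)=W>1$. Take $(x,y)$ near $(2,1)$ as free parameters, and put $\omega=1+\lambda/(x-y)$ and $\theta=\omega/W$. The active profiles are $(x,\omega y)$ and $(y,\omega x)$, whose totals differ by $\lambda$. At $\lambda=0$, the concave majorant replaces $(y,x)$ by two copies of their mean. Thus
$$D_p(t)=2\cdot\mathbf 1[t<(x+y)/2]-\mathbf 1[t<x]-\mathbf 1[t<y],$$
which gives property 3.

*Case 4: only (F4) fails.* Label the active items so that
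$$\alpha=w_\sigma(1|2)>\beta=w_\sigma(1|3)\ge\beta'=w_\sigma(2|3).$$
Let $A$ show $123$ and $B$ show $312$. The product of the entries does not depend on the order, so for some constant $d>0$ the active profiles are
$$(x_1,\ \theta\alpha x_2,\ \theta^2dx_3/\alpha)\quad\text{and}\quad(x_3,\ \theta\beta x_1,\ \theta^2dx_2/\beta).$$
The free parameters are $x_1$ near 1 and $x_2$ near a point of $(\beta/\alpha,1)$. Choose $\theta$ small, and obtain property 2 by defining $x_3$ through
$$(1-\theta^2d/\alpha)x_3=(1-\theta\beta)x_1+\theta(\alpha-\theta d/\beta)x_2+\lambda.$$
At the base point, $x_3=1+\theta(\alpha x_2-\beta)+O(\theta^2)$.

Order $132$ falls short of the common total by $\theta(\alpha x_2-\beta)+O(\theta^2)$. Order $321$ falls short by $\theta(\beta-\beta'x_2)+O(\theta^2)$. Orders starting with 2 fall short by $1-x_2+O(\theta)$. All these amounts are positive, which gives property 1.

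Both profiles are nonincreasing. Their six entries are distinct because $\theta$ is small, $x_3>x_1$, $\alpha x_2>\beta x_1$ and $x_2/\beta>x_3/\alpha$. Both $x_1$ and $x_2$ have nonzero coefficients in $x_3$, so these three differentials are pairwise nonproportional. ∎

**The reduction.** Take an instance of Lemma A.2 for the forms of Lemma A.3. Let $M$ be a sufficiently large integer, polynomial in the input size, that bounds $|\mathcal G|$ and the absolute values of all coordinates. Put $\delta=M^{-6}$ and $\eta=M^{-10}$. For each $b\in\mathcal G$, create a type with $p=\delta b$ and, for now, $\lambda=0$. Define
$$\Gamma(t)=\sum_as_a\sum_{y\in Y_a}\mathbf 1[t<t_a(0)+\delta y],\qquad \mathcal E(F)=\Bigl\|\sum_{b\in F}D_{\delta b}-\Gamma\Bigr\|^2.$$

Replace each $t_a(\delta b)$ by $t_a(0)+\delta\ell_a(b)$. This moves $O(M)$ jumps by $O(\delta^2M^2)$ each. The integrand is $O(M^2)$, so $\mathcal E(F)$ changes by $O(M^{-7})$.

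Jumps with different indices $a$ lie near different points and cannot cancel. So after the replacement, the function inside the norm vanishes exactly when $F$ is a solution. Otherwise it is a nonzero integer-valued step function whose jumps are $\Omega(\delta)$ apart. Hence
$$\mathcal E(F)=O(M^{-7})\text{ for solutions},\qquad \mathcal E(F)=\Omega(M^{-6})\text{ otherwise}.\tag{1}$$

Let $\Lambda(F)$ be the least delay when the types in $F$ use $B$ and the others use $A$. By Lemma A.1, $\Lambda(F)$ is a multilinear polynomial of degree at most two in the indicators $\mathbf 1[b\in F]$. So is $\mathcal E(F)/2$, and both have quadratic coefficients $\langle D_{\delta b},D_{\delta b'}\rangle$. Therefore
$$\Lambda(F)=c_*+\sum_{b\in F}c_b+\tfrac12\mathcal E(F),\tag{2}$$
where $c_*=O(M^2)$ and $c_b=O(M)$ are rationals computable in polynomial time.

Now give type $b$ the parameter $\lambda=\eta c_b$, and set $g=q=1-\eta$. Add types of zero relevance until there are $M$ types; these can be placed last without loss. Let $\Sigma$ be the sum of the totals of order $A$ in this instance.

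Every sequence has reward
$$\mathrm{total}-\eta\cdot\mathrm{delay}+O(\eta^2M^3).$$
If the types in $F$ use $B$ and the others use $A$, the total is exactly $\Sigma+\eta\sum_{b\in F}c_b$. The change in the parameters $\lambda$ alters any delay by $O(\eta M^3)$. By (2), the best reward for this $F$ is
$$\Sigma-\eta c_*-\tfrac\eta2\mathcal E(F)+O(M^{-17}).$$
If some type has any other profile, the reward is at most $\Sigma-\gamma+O(\eta M^2)$, which is not optimal.

By (1), yes-instances have $R^*\ge\Sigma-\eta c_*-O(M^{-17})$, while no-instances have $R^*\le\Sigma-\eta c_*-\Omega(M^{-16})$. Since $N=nM$, evaluating a sequence within $N^{-17}$ of optimal distinguishes the two. ∎

### Proof of Theorem 5.2

At most $T$ batches of users are started. By Hoeffding's inequality, conditionally on the past, a batch at stage $s$ errs by more than $\varepsilon_s$ with probability at most $2e^{-2L}$. The event that any completed batch does so contributes at most $NT\cdot2Te^{-2L}\le1$ to the regret. We work on its complement.

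An item of gap zero is never eliminated, and every survivor of stage $s$ has gap at most $4\varepsilon_s$. This bound also holds for $s=0$, since $\varepsilon_0\ge1$.

Let $U_r$ be the largest number of users served by a call Complete$(\sigma,r)$. Let $C_r$ be the largest sum of $V(\sigma)-R(\mathbf S^t)$ over those users, where $\sigma$ is the call's initial argument. All these summands are nonnegative, and $U_0=C_0=0$.

Consider a test at stage $s$. The items already appended by the call, the tested item, and the items appended by the recursive call all have gap at most $4\varepsilon_{s-1}$. By Lemma 5.1, both the value of the tested prefix and the reward of its returned completion are within $4NH\varepsilon_{s-1}$ of $V(\sigma)$. A call makes at most $N^2$ tests at each stage, so
$$U_r\le N^2\sum_{s=1}^r(U_{s-1}+m_s),$$
$$C_r\le N^2\sum_{s=1}^r\bigl(C_{s-1}+4NH\varepsilon_{s-1}(U_{s-1}+m_s)\bigr).$$

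We prove by induction that
$$U_r\le\frac{4N^2L}{\varepsilon_r^2},\qquad C_r\le\frac{96N^5HL}{\varepsilon_r}.$$
For $s\ge1$ we have $\varepsilon_s<1$ and $\varepsilon_{s-1}=4N^2\varepsilon_s$. Hence $U_{s-1}+m_s\le3L/\varepsilon_s^2$, and summing gives the first bound. For the second,
$$C_r\le N^2\sum_{s=1}^r\frac{(24+48)N^3HL}{\varepsilon_s}\le\frac43\cdot\frac{72N^5HL}{\varepsilon_r}=\frac{96N^5HL}{\varepsilon_r}.$$
These bounds also cover a call interrupted by the horizon.

By Lemma 5.1, the final output is within $4NH\varepsilon$ of optimal. Therefore
$$Regret(T)\le\frac{96N^5HL}{\varepsilon}+4NH\varepsilon T+1=100HN^3\sqrt{LT}+1.$$
The recursion has depth $O(\log T)$, and the work between consecutive users is polynomial in $N$ and $\log T$. ∎
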